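\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{observation}{Observation}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Fq}{\mathbb{F}_q}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\smin}{s_{\min}}

\title{Sample Complexity near a Non-Zero Initialization:\\ One Hidden Layer versus Two}
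\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Magen and Shamir showed that predictors $\bx\mapsto f(W\bx)$, with $W$ at Frobenius distance at most $B$ from a reference matrix $W_0\neq0$, have no size-independent sample complexity bound when $f$ is a suitable Lipschitz function. We prove that this already happens for ReLU networks with two hidden layers and bounded spectral norms, and that the dependence on the width $n$ is nearly the worst possible. Such networks shatter $n^{1-o(1)}B^2/\epsilon^2$ points with margin $\epsilon\le Bn^{-o(1)}$, while no $1$-Lipschitz $f$ allows more than $2nB^2/\epsilon^2$. The construction uses Reed--Muller codes. We also show that two hidden layers are needed: with one hidden layer and any element-wise Lipschitz activation, we obtain an optimal size-independent bound with no logarithmic factors. Finally, for $W_0=0$ and general $f$, we close the logarithmic gap in the exponent of the size-independent sample complexity.
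\end{abstract}

\section{Introduction}

This paper asks when a bound on the distance from initialization can replace a bound on the width of a neural network. The basic object is the class
\begin{equation}\label{eq:class}
\F^{f,W_0}_{B,n,d}:=\left\{\bx\mapsto f(W\bx)~:~W\in\R^{n\times d},\ \norm{W-W_0}_F\le B\right\}
\end{equation}
on the Euclidean unit ball of $\R^d$. Here $W$ is the first layer of a network, $W_0$ is its initial value, and the Lipschitz function $f:\R^n\to\R$ stands for the rest of the network.

\citet{MS23} found that the choice of $W_0$ is decisive. If $W_0=0$ and $f$ is $1$-Lipschitz, the worst-case sample complexity over all $n,d$ is $\exp(\tilde\Theta(B^2/\epsilon^2))$. If $W_0$ has spectral norm of order $\epsilon$, the sample complexity can grow without bound as $n,d$ increase. However, their $f$ is obtained by interpolating exponentially many prescribed values, so the result does not tell us whether a standard architecture behaves this way. The available evidence pointed in the other direction. For one hidden layer with an element-wise activation, the width enters only logarithmically \citep{DG24,LX26}, and not at all if the activation is smooth \citep{MS23}. Magen and Shamir left open whether smoothness is needed, and what happens for deeper networks with $W_0\ne0$. We answer the first question in general and the second for the ReLU.

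Section~\ref{sec:lower} contains our main result. It concerns ReLU networks with two hidden layers of width $n$,
\begin{equation}\label{eq:net}
\bx~\mapsto~\bu^\top\big[U[W\bx]_+\big]_+~,\qquad \norm{\bu}\le1,\quad\norm{U}\le1,\quad\norm{W-W_0}_F\le B,
\end{equation}
in which $\bu$ and $U$ are fixed.
\begin{itemize}[leftmargin=*]
\item For a suitable choice of $\bu,U$, these networks shatter $n^{1-o(1)}B^2/\epsilon^2$ points with margin $\epsilon\le Bn^{-o(1)}$ (Theorem~\ref{thm:main}). In large enough input dimension, this holds for \emph{every} $W_0$ whose singular values are at least $\epsilon n^{o(1)}$. Up to the $n^{o(1)}$ factor, it matches the upper bound for arbitrary Lipschitz $f$.
\item With all norm bounds equal to $1$, the networks shatter arbitrarily many points at a constant margin as $n$ grows, and $n^{0.99}$ points at margin $1/\mathrm{polylog}(n)$ (Corollary~\ref{cor:margins}). Thus neither the size-independent nor the logarithmic bounds for one hidden layer extend to two.
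\end{itemize}

Section~\ref{sec:upper} gives sharp upper bounds when either the non-zero initialization or the second hidden layer is removed.
\begin{itemize}[leftmargin=*]
\item For $W_0=0$ and $L$-Lipschitz $f$, the size-independent sample complexity is $\exp(\Theta(L^2B^2/\epsilon^2))$, with no logarithm in the exponent (Theorem~\ref{thm:zero}).
\item For one hidden layer, any $1$-Lipschitz element-wise activation and an output vector of norm at most $1$, the sample complexity is $O((B+\norm{W_0})^2/\epsilon^2)$ (Theorem~\ref{thm:one}). The underlying Rademacher bound is optimal up to a universal constant.
\end{itemize}
Section~\ref{sec:discussion} describes the gaps that remain. All proofs are in the appendix.

\subsection{Comparison to Previous Work}

\textbf{Lower bounds for general Lipschitz functions.} \citet{DG24} and \citet[Theorem 3]{MS23} proved lower bounds linear in $n$, with $f$ defined by Lipschitz extension. \citet{SK24} obtained $\Omega(n/\epsilon^2)$ for $B=1$, with a convex $f$ that is a maximum of exponentially many affine functions. Our $f$ is a ReLU network of width $n$. The price is a factor $n^{o(1)}$, both in the bound and in the range of margins.

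\textbf{Deep networks.} The bound of \citet{BFT17} allows reference matrices, but it depends on the sum of the row norms of $W-W_0$, which can be $\sqrt n\norm{W-W_0}_F$. Theorem~\ref{thm:main} shows that in a Rademacher bound stated in terms of the Frobenius norm, this factor cannot be lowered to $n^{1/2-\delta}$. \citet{S26} recently proved a width-independent bound for deep networks under Frobenius and spectral norm constraints centered at zero, and noted that the proof does not readily extend to non-zero reference matrices. By Corollary~\ref{cor:margins}, no such extension holds if only the spectral norms of the reference matrices are controlled. The earlier width-dependent lower bounds we know for element-wise activations either leave the Frobenius norm unconstrained \citep{VSS22}, or use inputs whose norm grows with the width \citep{DG19}.

\textbf{One hidden layer.} For $W_0=0$, \citet{VSS22} gave a size-independent bound that is optimal up to logarithms. For $W_0\neq0$ and Lipschitz activations, \citet{DG24} gave a bound polylogarithmic in the width, and asked whether their results extend to deeper networks. \citet{LX26} proved a data-dependent Rademacher bound, whose worst case over inputs contains a factor $\sqrt{\log n}$. The size-independent bound of \citet[Theorem 6]{MS23} requires a smooth activation.

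\textbf{Locally decodable codes.} Decoding a Reed--Muller code along lines is classical; see \citet{Y12}. Connections between locally decodable codes and large Rademacher-type averages appear in \citet{BNR12} and \citet{BDG19}. Our contribution is to implement the decoders for all positions in a single network, with small spectral norms and with width linear in the code length.

\section{Preliminaries}

\textbf{Notations.} We write $\norm{\cdot}$ for the Euclidean norm of a vector and the spectral norm of a matrix, and $\norm{\cdot}_F$ for the Frobenius norm. For $W\in\R^{n\times d}$ with $d\ge n$, $\smin(W)$ is its $n$-th largest singular value. Scalar functions, such as the ReLU $[t]_+=\max\{t,0\}$, act on vectors coordinate by coordinate, and $\odot$ is the coordinate-wise product. Logarithms are natural unless a base is shown.

\textbf{Sample Complexity Measures.} As in \citet{MS23}, lower bounds are stated through shattering and upper bounds through Rademacher complexity. Let $\F$ be a class of real functions on a domain $\mathcal X$, which is the unit ball of $\R^d$ unless stated otherwise.

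\begin{definition}[Fat-Shattering]
$\F$ \emph{shatters} $\bx_1,\dots,\bx_m\in\mathcal X$ with margin $\epsilon$ if there is $\tau\in\R$ such that for every $y\in\{\pm1\}^m$, some $h\in\F$ satisfies $y_i(h(\bx_i)-\tau)\ge\epsilon$ for all $i$.
\end{definition}

\begin{definition}[Rademacher Complexity]
With $\xi_1,\dots,\xi_m$ independent uniform signs,
$R_m(\F):=\sup_{\bx_1,\dots,\bx_m\in\mathcal X}\E\sup_{h\in\F}\frac1m\sum_{i}\xi_ih(\bx_i)$.
\end{definition}

If $\F$ shatters $m$ points with margin $\epsilon$, then taking $y=\xi$ gives $R_m(\F)\ge\epsilon$. The benchmark for our lower bound is the following known consequence of the inequality of \citet{M16}.

\begin{observation}\label{obs:maurer}
For every $1$-Lipschitz $f$ and every $W_0$, $R_m(\F^{f,W_0}_{B,n,d})\le B\sqrt{2n/m}$. Hence this class shatters at most $2nB^2/\epsilon^2$ points with margin $\epsilon$.
\end{observation}

\section{ReLU Networks with Two Hidden Layers}\label{sec:lower}

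Let $\mathcal N_n$ be the set of functions
\[
f(\bz)=\bu^\top\big[U[\bz]_+\big]_+~,\qquad U\in\R^{n\times n},\ \norm U\le1,\qquad\bu\in\R^n,\ \norm\bu\le1 .
\]
Each $f\in\mathcal N_n$ is $1$-Lipschitz, and $\F^{f,W_0}_{B,n,d}$ is then the class in Eq.~\eqref{eq:net}. Lower bounds for this class remain valid if $U$ and $\bu$ may also move. They also apply at every larger depth, since identity layers can be inserted after the second ReLU.

\subsection{A Lower Bound Nearly Linear in the Width}

\begin{theorem}\label{thm:main}
Let $n$ be larger than a universal constant, and let $\kappa=\exp\big(3\sqrt{\log n\log\log n}\big)$. There is $f\in\mathcal N_n$ with the following property. For all $B>0$, $0<\epsilon\le B/\kappa$ and $d\ge n+B^2/(\kappa\epsilon)^2$, and for every $W_0\in\R^{n\times d}$ with $\smin(W_0)\ge\kappa\epsilon$, the class $\F^{f,W_0}_{B,n,d}$ shatters at least
\[
\frac{n}{\kappa^3}\cdot\frac{B^2}{\epsilon^2}~=~n^{1-o(1)}\cdot\frac{B^2}{\epsilon^2}
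\]
points of the unit ball with margin $\epsilon$.
\end{theorem}

By Observation~\ref{obs:maurer}, the exponents of $n$, $B$ and $\epsilon$ are all optimal. The initialization can be very small, for example $W_0=\kappa\epsilon\,[I_n\ 0]$. It can also be random: if $d\ge2n$ and $W_0$ has independent $N(0,1/d)$ entries, its singular values lie in $[1/4,2]$ with high probability, so the condition on $W_0$ holds for $\epsilon\le1/(4\kappa)$.

\subsection{Trading Margin for Width}

Theorem~\ref{thm:main} is one case of an explicit trade-off, which also covers constant margins.

\begin{theorem}\label{thm:tradeoff}
Let $q\ge8$ be a power of two, let $k\ge1$ and $n\ge2q^k+1$, and put $\kappa_q=200q^2\sqrt{\log_2q}$. There is $f\in\mathcal N_n$ such that for every integer $T\ge1$ and every $\epsilon>0$, if
\[
d\ge n+T,\qquad B\ge\kappa_q\epsilon\sqrt T,\qquad\smin(W_0)\ge\kappa_q\epsilon,
\]
then $\F^{f,W_0}_{B,n,d}$ shatters at least $\frac T2\binom{k+q-2}{k}$ points of the unit ball with margin $\epsilon$.
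\end{theorem}

\begin{corollary}\label{cor:margins}
Let $B=1$, $d=n+1$ and $W_0=[I_n\ 0]$.
\begin{enumerate}[label=(\alph*)]
\item For every $A>0$ there is $\epsilon_A>0$ such that for all large $n$ and some $f\in\mathcal N_n$, the class $\F^{f,W_0}_{1,n,d}$ shatters at least $(\log n)^A$ points with margin $\epsilon_A$.
\item For every $\delta\in(0,1)$, all large $n$ and some $f\in\mathcal N_n$, it shatters at least $n^{1-\delta}$ points with margin $(\log n)^{-3/\delta}$.
\end{enumerate}
\end{corollary}

Part (a) rules out every sample complexity bound of the form $F(\epsilon)(\log n)^A$, whatever the function $F$. Part (b) rules out every bound of the form $n^{1-\delta}\mathrm{poly}(1/\epsilon)$.

The proof starts from the scheme of \citet{MS23}, in which $W_0\bx$ identifies the input and one column of $W-W_0$ stores the whole labeling. As in \citet{SK24}, using $T$ such columns multiplies the number of points by $T$. The difficulty is to read one label with a small network. If $n$ labels are stored directly in a unit vector, each has magnitude only $n^{-1/2}$. We store them instead as values of a Reed--Muller codeword $\bc\in\{\pm1\}^{\Fq^k}$. The value $\bc(p)$ is the product of the other $q-1$ values on any line through $p$, and these lines partition the remaining coordinates. One ReLU layer can compute all these products and average them, which gives margin about $q^{-2}$ regardless of the code length.

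The lines depend on $p$, whereas $U$ is fixed, so the first hidden layer must translate $\bc$ by $p$. In the Fourier domain, translation is multiplication by a vector of signs. ReLUs can perform this multiplication, because $|Ks+z|=K+sz$ for $s=\pm1$ and $|z|\le K$. We therefore store the Fourier transform of $\bc$ in $W-W_0$, and let $W_0\bx$ supply the signs. A moment estimate shows that $K=O(\sqrt{\log q})$ suffices for most codewords, and the Sauer--Shelah lemma then yields a shattered set.

\section{Optimal Size-Independent Bounds}\label{sec:upper}

\subsection{General Lipschitz Functions with $W_0=0$}

\begin{theorem}\label{thm:zero}
Let $\mathcal H$ be the class of all functions $\bx\mapsto f(W\bx)$, where $W\in\R^{n\times d}$ satisfies $\norm W_F\le B$, and $f:\R^n\to\R$ is any $L$-Lipschitz function with a prescribed value at $\mathbf 0$. For $0<\epsilon\le LB$, we have $R_m(\mathcal H)\le\epsilon$ whenever
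\[
m\ge\exp\left(cL^2B^2/\epsilon^2\right),
\]
where $c$ is a universal constant.
\end{theorem}

Theorem 2 of \citet{MS23} requires $m\ge(LB/\epsilon)^{cL^2B^2/\epsilon^2}$. Their Theorem 1 gives a lower bound of $\exp(\Omega(L^2B^2/\epsilon^2))$ for a single $f$, once $LB/\epsilon$ exceeds a constant, so our exponent is optimal. We keep their low-rank approximation of $W$. The saving comes from discretizing $f$ only on the image of the inputs under $W$. This set has Gaussian width at most $B$, and is much smaller than a ball of radius $B$ in the same dimension.

\begin{remark}
If $f$ is $1$-Lipschitz and $\norm{W_0}\le\epsilon/2$, then $|f(W\bx)-f((W-W_0)\bx)|\le\epsilon/2$. By Theorem~\ref{thm:zero}, the number of points shattered with margin $\epsilon$ is then bounded independently of $n,d$. By Theorem~\ref{thm:tradeoff} with $q=8$, it can be unbounded when $\norm{W_0}=\kappa_8\epsilon\le B$. So for the networks in Eq.~\eqref{eq:net}, size-independence is lost when $\norm{W_0}$ is of order $\epsilon$.
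\end{remark}

\subsection{One Hidden Layer with Element-Wise Lipschitz Activations}

For $\sigma:\R\to\R$, consider the class
\[
\F^{\sigma,W_0}_{b,B,n,d}:=\left\{\bx\mapsto\bu^\top\sigma(W\bx)~:~\norm\bu\le b,\ W\in\R^{n\times d},\ \norm{W-W_0}_F\le B\right\}.
\]

\begin{theorem}\label{thm:one}
Let $\sigma$ be $L$-Lipschitz with $\sigma(0)=0$, and let $\norm{W_0}\le B_0$. On the domain $\{\bx:\norm\bx\le b_x\}$, for all $n,d,m$,
\[
R_m\big(\F^{\sigma,W_0}_{b,B,n,d}\big)\le\frac{c\,L\,b\,b_x\,(B+B_0)}{\sqrt m},
\]
where $c$ is a universal constant.
\end{theorem}

Compared with Theorem 6 of \citet{MS23}, this removes the smoothness assumption, the product term $BB_0$ and all logarithmic factors. Only the constant can be improved: for $\sigma=L[\cdot]_+$, $n=d=1$, $W_0=B_0$ and all inputs equal to $b_x$, Khintchine's inequality gives $R_m\ge Lbb_x(B+B_0)/\sqrt{2m}$.

The natural approach compares a neuron $\sigma(\bw_0^\top\bx+\bw^\top\bx)$ with its initial value $\sigma(\bw_0^\top\bx)$. This leads to a maximum of $n$ different random processes, and hence to $\log n$. We compare it with $\sigma(\bw^\top\bx)$ instead, which gives the same process for all neurons. The difference is at most $L|\bw_0^\top\bx|$ for every $\bw$. Its squared fluctuations can therefore be summed over the neurons, at a total cost controlled by $B_0^2$.

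\section{Discussion and Open Problems}\label{sec:discussion}

For ReLU networks near a non-zero initialization, the dependence of the sample complexity on the width jumps from none at one hidden layer to nearly linear at two. We have not determined whether the factor $n^{o(1)}$ in Theorem~\ref{thm:main} is necessary. The gap is larger at a fixed margin, where our lower bound is polylogarithmic in $n$ and the upper bound is linear. Also, while $W_0$ may be random, our matrix $U$ is carefully designed. Does a similar lower bound hold for a random $U$? Finally, the construction uses the kink of the ReLU at scale about $n^{-1/2}$, so it leaves open whether deep networks with a fixed smooth activation admit size-independent bounds when $W_0\ne0$.

\appendix
\section{Proofs}

We use the following known results. Throughout, $\xi_i$ and $\xi_{ij}$ are independent uniform signs, and $C$ is a universal constant.
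\begin{enumerate}[label=(F\arabic*),leftmargin=*]
\item\label{f:vec} \emph{Vector contraction} \citep{M16}. If $f:\R^n\to\R$ is $1$-Lipschitz and $S$ is a bounded set of tuples $(\bz_1,\dots,\bz_m)$ of vectors in $\R^n$, then $\E\sup_S\sum_i\xi_if(\bz_i)\le\sqrt2\,\E\sup_S\sum_{i,j}\xi_{ij}(\bz_i)_j$.
\item\label{f:sauer} \emph{Sauer--Shelah lemma} \citep{S72}. If $Y\subseteq\{\pm1\}^D$ and $|Y|>\sum_{j<r}\binom Dj$, then there are $r$ coordinates on which $Y$ takes all $2^r$ patterns.
\item\label{f:sud} \emph{Sudakov's inequality} \citep[Theorem 3.18]{LT91}. Let $S\subseteq\R^r$ be bounded, with Gaussian width $w=\E\sup_{\bz\in S}\bg^\top\bz$ for a standard Gaussian $\bg$. Then $S$ is covered by at most $\exp(Cw^2/\eta^2)$ balls of radius $\eta$ centered in $S$.
\item\label{f:bd} \emph{Bounded differences} \citep[Sections 2.5 and 6.1]{BLM13}. Suppose flipping $\xi_i$ changes $Z=Z(\xi)$ by at most $2c_i$, and let $v=\sum_ic_i^2$. Then $\Pr(Z>\E Z+t)\le e^{-t^2/(2v)}$ for $t\ge0$. For $J$ such variables, $\E\max_jZ_j\le\max_j\E Z_j+\sqrt{2v\log J}$.
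\item\label{f:con} \emph{Contraction} \citep[Theorem 4.12]{LT91}. If $\phi_1,\dots,\phi_m$ are $L$-Lipschitz and vanish at $0$, and $S\subseteq\R^m$ is bounded, then $\E\sup_{t\in S}|\sum_i\xi_i\phi_i(t_i)|\le2L\,\E\sup_{t\in S}|\sum_i\xi_it_i|$.
\item\label{f:cr} \emph{Chain rule} \citep[Theorem 2 and Proposition 2]{CR23}. Let $\Psi$ be the class of $1$-Lipschitz functions on $[-1,1]$ that vanish at $0$. For any class $\mathcal G$ of functions with values in $[-1,1]$, $R_m(\Psi\circ\mathcal G)\le C(m^{-1/2}+R_m(\mathcal G))$.
\end{enumerate}

\subsection{Proof of Observation \ref{obs:maurer}}

Let $\boldsymbol\xi_i=(\xi_{ij})_{j\le n}$. We apply \ref{f:vec}. The contribution of $W_0$ to the right-hand side has mean zero, so
\[
\E\sup_W\sum_i\xi_if(W\bx_i)\le\sqrt2B\,\E\Big\|\sum_i\boldsymbol\xi_i\bx_i^\top\Big\|_F\le B\sqrt{2nm}.
\]
The second claim follows because shattering $m$ points implies $R_m\ge\epsilon$. \qed

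\subsection{Proof of Theorem \ref{thm:tradeoff}}

Write $q=2^\nu$, so that $\nu\ge3$, and set
\[
G=\Fq^k,\qquad N=q^k,\qquad D=\binom{k+q-2}{k},\qquad K=8\sqrt\nu,\qquad\gamma=\frac1{16Kq^2}.
\]
Let $\mathcal L$ be the set of punctured lines $\{tv:t\in\Fq\setminus\{0\}\}$, where $v\in G\setminus\{0\}$. They partition $G\setminus\{0\}$ into $M=(N-1)/(q-1)$ sets of size $q-1$. Since $N\ge q$,
\begin{equation}\label{eq:M}
\frac{\sqrt{N(N-1)}}{qM}=\frac{q-1}{q}\sqrt{\frac N{N-1}}\le1 .
\end{equation}

Fix a non-trivial additive character $\chi:\Fq\to\{\pm1\}$. For $p\in G$ define $\chi_p\in\{\pm1\}^G$ by $\chi_p(v)=\chi(p\cdot v)$, where $p\cdot v=\sum_ip_iv_i$. Let $H$ be the $G\times G$ matrix with entries $N^{-1/2}\chi(v\cdot w)$. The sum $\sum_w\chi(v\cdot w)$ equals $N$ for $v=0$ and vanishes otherwise. As the characteristic is two, it follows that $H$ is symmetric and orthogonal, and that for all $\bc\in\R^G$,
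\begin{equation}\label{eq:shift}
\big(H(\chi_p\odot H\bc)\big)(v)=\bc(p+v)\ \text{ for all }v,\qquad(H\mathbf1)(v)=0\ \text{ for }v\ne0.
\end{equation}

Let $\mathcal P$ be the space of $k$-variate polynomials over $\Fq$ of total degree at most $q-2$. It has dimension $D$. For $P\in\mathcal P$ define $\bc_P\in\{\pm1\}^G$ by $\bc_P(v)=\chi(P(v))$. The first lemma collects standard properties of this code.

\begin{lemma}\label{lem:rm}
\begin{enumerate}[label=(\roman*)]
\item For all $P\in\mathcal P$, $p\in G$ and $\ell\in\mathcal L$, we have $\prod_{v\in\ell}\bc_P(p+v)=\bc_P(p)$.
\item If $P$ is uniform in $\mathcal P$, any $q-1$ coordinates of $\bc_P$ are independent uniform signs.
\item There is $I\subseteq G$ of size $D$ such that, for uniform $P$, the restriction of $\bc_P$ to $I$ is uniform in $\{\pm1\}^I$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) The polynomial $t\mapsto P(p+tv)$ has degree at most $q-2$, and $\sum_{t\in\Fq}t^j=0$ for $0\le j\le q-2$. Hence $\sum_{t\ne0}P(p+tv)=-P(p)=P(p)$. Now apply $\chi$.

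(ii) Given $q-1$ distinct points, for each of them there is a product of $q-2$ affine functions that vanishes at the others but not at it. So evaluation at these points is a linear map from $\mathcal P$ onto $\Fq^{q-1}$, and the values are independent and uniform. The character $\chi$ maps a uniform field element to a uniform sign.

(iii) A non-zero polynomial of degree less than $q$ in each variable does not vanish on all of $G$. So the evaluation functionals span the dual of $\mathcal P$, and we choose $I$ to index a basis.
\end{proof}

Let $\bz_P\in[-K,K]^G$ be obtained by clipping each coordinate of $H\bc_P$ to $[-K,K]$. Call $P$ \emph{good} if $\norm{\bz_P-H\bc_P}\le\sqrt N/(2q)$.

\begin{lemma}\label{lem:good}
There is $S\subseteq G$ with $|S|\ge D/2$ such that every vector in $\{\pm1\}^S$ is the restriction of $\bc_P$ for some good $P$.
\end{lemma}
\begin{proof}
Let $P$ be uniform, and let $X$ be a coordinate of $H\bc_P$. Since $2\nu\le q-1$, Lemma~\ref{lem:rm}(ii) shows that $X$ has the same $2\nu$-th moment as $N^{-1/2}\sum_{i\le N}\xi_i$. This is at most the Gaussian moment $(2\nu-1)!!\le\nu^\nu$. Therefore
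\[
\E\,[\,|X|-K\,]_+^2\le\frac{\E X^{2\nu}}{K^{2\nu-2}}\le\frac{\nu^\nu}{(64\nu)^{\nu-1}}=\frac{64\nu}{q^6}.
\]
Summing over coordinates gives $\E\norm{\bz_P-H\bc_P}^2\le64\nu N/q^6$. By Markov's inequality, $P$ fails to be good with probability at most $256\nu/q^4\le3/16$.

By Lemma~\ref{lem:rm}(iii), each pattern on $I$ has probability $2^{-D}$. So the good polynomials realize more than $2^{D-1}\ge\sum_{j<\lceil D/2\rceil}\binom Dj$ patterns on $I$, and \ref{f:sauer} gives $S$.
\end{proof}

\begin{lemma}\label{lem:network}
There are $f\in\mathcal N_n$, and vectors $\ba_p$ ($p\in G$) and $\bb_P$ ($P\in\mathcal P$) in the unit ball of $\R^n$, such that for every $p\in G$ and every good $P$,
\[
\bc_P(p)\cdot\big(f(\ba_p+\bb_P)-2\gamma\big)\ge\gamma .
\]
\end{lemma}
\begin{proof}
We use $2N+1$ neurons in the first hidden layer and $M(q-1)=N-1$ in the second. All vectors and matrices are padded with zeros to size $n$.

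\emph{Parity.} Put $\theta_j=2j-(q-1)$ for $0\le j\le q-1$. Put $\alpha_0=1$ and $\alpha_j=2(-1)^j$ for $j\ge1$, and define the sawtooth function
\[
g(t)=\sum_{j=0}^{q-2}\alpha_j[t-\theta_j]_+ .
\]
It vanishes for $t\le\theta_0$, has slope $(-1)^j$ on $[\theta_j,\theta_{j+1}]$, and has slope $1$ beyond $\theta_{q-1}$. Thus $g$ is $1$-Lipschitz, and $g(\theta_j)$ equals $0$ for even $j$ and $2$ for odd $j$. If exactly $j$ of the signs $s_1,\dots,s_{q-1}$ are positive, their sum is $\theta_j$ and their product is $(-1)^{j+1}$, since $q$ is even. Hence
\begin{equation}\label{eq:parity}
g(s_1+\dots+s_{q-1})=1+s_1\cdots s_{q-1}.
\end{equation}

\emph{The weights.} Index the second hidden layer by pairs $(\ell,j)$ with $\ell\in\mathcal L$ and $0\le j\le q-2$. For $(\bh,\bh',t)\in\R^G\times\R^G\times\R$, define
\[
\big(U(\bh,\bh',t)\big)_{\ell,j}=\frac1{2q}\left(\sum_{v\in\ell}\big(H(\bh+\bh')\big)(v)-\frac{\theta_jt}{\sqrt N}\right),\qquad u_{\ell,j}=\frac{\sqrt N}{2qM}\,\alpha_j .
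\]
The lines are disjoint and have size $q-1$, and each appears with $q-1$ values of $j$. By Cauchy--Schwarz, the vector of line sums, indexed by $(\ell,j)$, therefore has norm at most $(q-1)\norm{\bh+\bh'}$. The vector with entries $\theta_jt/\sqrt N$ has norm at most $(q-1)|t|$. So
\[
\norm{U(\bh,\bh',t)}\le\tfrac12\big(\norm\bh+\norm{\bh'}+|t|\big)\le\tfrac{\sqrt3}2\norm{(\bh,\bh',t)},
\]
and $\norm U\le1$. Since $|\alpha_j|\le2$, Eq.~\eqref{eq:M} gives $\norm\bu\le1$. Thus $U$ and $\bu$ define a function $f\in\mathcal N_n$. Finally, let
\[
\ba_p=\frac{(K\chi_p,\,-K\chi_p,\,\sqrt N)}{2K\sqrt N},\qquad\bb_P=\frac{(\bz_P,\,-\bz_P,\,0)}{2K\sqrt N}.
\]
Their squared norms are at most $\frac12+\frac1{4K^2}$ and $\frac12$, so both lie in the unit ball.

\emph{The first hidden layer.} We have $[\ba_p+\bb_P]_+=(\bh,\bh',\sqrt N)/(2K\sqrt N)$, where
\[
\bh+\bh'=|K\chi_p+\bz_P|=K\mathbf1+\chi_p\odot\bz_P,
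\]
because the coordinates of $\bz_P$ lie in $[-K,K]$. Let $\br=H(\chi_p\odot(\bz_P-H\bc_P))$. As $P$ is good, $\norm\br\le\sqrt N/(2q)$. By Eq.~\eqref{eq:shift},
\[
\big(H(\bh+\bh')\big)(v)=\bc_P(p+v)+\br(v)\qquad\text{for all }v\ne0 .
\]

\emph{The output.} The normalizing factors multiply to $\frac1{2K\sqrt N}\cdot\frac1{2q}\cdot\frac{\sqrt N}{2qM}=\frac{2\gamma}M$. By homogeneity of the ReLU,
\[
f(\ba_p+\bb_P)=\frac{2\gamma}M\sum_{\ell\in\mathcal L}g\Big(\sum_{v\in\ell}\big(\bc_P(p+v)+\br(v)\big)\Big).
\]
If $\br$ is replaced by $\mathbf0$, every summand equals $1+\bc_P(p)$, by Eq.~\eqref{eq:parity} and Lemma~\ref{lem:rm}(i). Since $g$ is $1$-Lipschitz,
\[
\big|f(\ba_p+\bb_P)-2\gamma(1+\bc_P(p))\big|\le\frac{2\gamma}M\sum_{v\ne0}|\br(v)|\le\frac{2\gamma}M\sqrt{N-1}\cdot\frac{\sqrt N}{2q}\le\gamma,
\]
where the last step is Eq.~\eqref{eq:M}. This implies the claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:tradeoff}]
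Take $S$ from Lemma~\ref{lem:good} and $f,\ba_p,\bb_P$ from Lemma~\ref{lem:network}. Put $\lambda=\epsilon/\gamma=128q^2\sqrt\nu\,\epsilon$, so that $\sqrt2\lambda\le\kappa_q\epsilon$.

The matrix $W_0$ has rank $n$. Its pseudoinverse $W_0^\dagger$ satisfies $W_0W_0^\dagger=I_n$ and $\|W_0^\dagger\|\le1/(\sqrt2\lambda)$, and the range of $W_0^\dagger$ is orthogonal to $\ker W_0$. Since $d\ge n+T$, there are orthonormal vectors $\be_1,\dots,\be_T\in\ker W_0$. Define
\[
\bx_{p,t}=\lambda W_0^\dagger\ba_p+\tfrac1{\sqrt2}\be_t\qquad(p\in S,\ 1\le t\le T).
\]
The two summands are orthogonal and have norm at most $1/\sqrt2$, so $\norm{\bx_{p,t}}\le1$.

Let labels $y_{p,t}\in\{\pm1\}$ be given. For each $t$ choose a good $P_t$ with $\bc_{P_t}(p)=y_{p,t}$ for all $p\in S$, and let
\[
W=W_0+\sqrt2\lambda\sum_{t=1}^T\bb_{P_t}\be_t^\top .
\]
Then $\norm{W-W_0}_F\le\sqrt2\lambda\sqrt T\le B$ and $W\bx_{p,t}=\lambda(\ba_p+\bb_{P_t})$. As $f$ is positively homogeneous, Lemma~\ref{lem:network} gives
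\[
y_{p,t}\big(f(W\bx_{p,t})-2\epsilon\big)\ge\lambda\gamma=\epsilon .
\]
So these $T|S|\ge TD/2$ points are shattered with margin $\epsilon$ and threshold $2\epsilon$.
\end{proof}

\subsection{Proofs of Theorem \ref{thm:main} and Corollary \ref{cor:margins}}

Given $n$ and $q$, we apply Theorem~\ref{thm:tradeoff} with $k=\lfloor\log_q((n-1)/2)\rfloor$. For each choice of $q$ below, we have $q\ge8$ and $k\ge2$ once $n$ is large. Also $q^k\ge n/(3q)$ and $k\le\log n/\log q\le\log n$. Hence
\begin{equation}\label{eq:dim}
\frac12\binom{k+q-2}{k}\ge\frac12\Big(\frac qk\Big)^k\ge\frac n{6q}\exp\left(-\frac{\log n\,\log\log n}{\log q}\right).
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $\Lambda=\sqrt{\log n\log\log n}$, and let $q$ be the power of two in $[e^\Lambda,2e^\Lambda)$. For large $n$ we have $\kappa_q\le e^{3\Lambda}=\kappa$, and the right-hand side of Eq.~\eqref{eq:dim} is at least $ne^{-2\Lambda}/12\ge2n/\kappa$. Take $T=\lfloor B^2/(\kappa\epsilon)^2\rfloor$. Since $\kappa\epsilon\le B$, we have $T\ge1$ and $T\ge B^2/(2\kappa^2\epsilon^2)$. The conditions of Theorem~\ref{thm:tradeoff} hold, and it gives at least $2nT/\kappa\ge nB^2/(\kappa^3\epsilon^2)$ shattered points.
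\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:margins}]
With $T=1$, Theorem~\ref{thm:tradeoff} applies to every $\epsilon\le1/\kappa_q$.

For (a), fix a power of two $q\ge\max\{8,A+3\}$ and put $\epsilon_A=1/\kappa_q$. The number of points is at least $k^{q-2}/(2(q-2)!)$, which exceeds $(\log n)^A$ for large $n$.

For (b), let $q$ be the least power of two that is at least $(\log n)^{5/(4\delta)}$. For large $n$ we have $\kappa_q\le(\log n)^{3/\delta}$, and the right-hand side of Eq.~\eqref{eq:dim} is at least $n^{1-4\delta/5}/(6q)\ge n^{1-\delta}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:zero}}

By shifting and rescaling, assume $f(\mathbf0)=0$, $L=B=1$ and $\epsilon\le1$. Fix $\bx_1,\dots,\bx_m$ in the unit ball. Put $\eta=\epsilon/5$ and $r=\min\{n,d,\lfloor\eta^{-2}\rfloor\}$. Let $\mathcal V=\{V\in\R^{r\times d}:\norm V_F\le1\}$, and let $\Phi$ be the class of $1$-Lipschitz functions on $\R^r$ that vanish at $\mathbf0$.

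If $\norm W_F\le1$, all singular values of $W$ after the $r$-th are at most $\eta$. Truncating the singular value decomposition gives $V\in\mathcal V$ and a matrix $Q$ with orthonormal columns such that $\norm{W-QV}\le\eta$. So $f(W\bx_i)$ is within $\eta$ of $\phi(V\bx_i)$, where $\phi=f(Q\,\cdot)\in\Phi$.

The set $\{m^{-1/2}(V\bx_i)_{i\le m}:V\in\mathcal V\}\subseteq\R^{rm}$ has Gaussian width $m^{-1/2}\E\|\sum_i\bg_i\bx_i^\top\|_F\le\sqrt r\le1/\eta$. By \ref{f:sud}, there is $\mathcal V_0\subseteq\mathcal V$ with $\log|\mathcal V_0|\le C/\eta^4$, such that every $V\in\mathcal V$ has some $V'\in\mathcal V_0$ with $\frac1m\sum_i\norm{V\bx_i-V'\bx_i}^2\le\eta^2$. Consequently
\[
\E\sup_{h\in\mathcal H}\frac1m\sum_i\xi_ih(\bx_i)\le2\eta+\E\max_{V\in\mathcal V_0}Z_V,\qquad Z_V:=\sup_{\phi\in\Phi}\frac1m\sum_i\xi_i\phi(V\bx_i).
\]

Fix $V\in\mathcal V_0$. The set $\{V\bx_1,\dots,V\bx_m\}$ has Gaussian width at most $\E\|V^\top\bg\|\le1$. By \ref{f:sud}, the indices split into $J\le e^{C/\eta^2}$ groups $I_1,\dots,I_J$, such that the points $V\bx_i$ in each group are within $\eta$ of a common center of norm at most $1$. Every $\phi\in\Phi$ is bounded by $1$ in absolute value at the centers, so
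\[
\E Z_V\le\eta+\frac1m\sum_{j\le J}\E\Big|\sum_{i\in I_j}\xi_i\Big|\le\eta+\frac1m\sum_{j\le J}\sqrt{|I_j|}\le\eta+\sqrt{J/m}.
\]
Flipping one sign changes $Z_V$ by at most $2/m$. Hence \ref{f:bd} gives
\[
R_m(\mathcal H)\le3\eta+\sqrt{\frac{e^{C/\eta^2}}m}+\sqrt{\frac{2C}{\eta^4m}} .
\]
This is at most $5\eta=\epsilon$ once $m\ge\max\{\eta^{-2}e^{C/\eta^2},\,2C\eta^{-6}\}$. For a large enough universal $c$, this condition follows from $m\ge e^{c/\epsilon^2}$. \qed

\subsection{Proof of Theorem \ref{thm:one}}

The next lemma bounds the effect of the initialization on a single neuron, uniformly over all displacements $\bw$.

\begin{lemma}\label{lem:neuron}
Let $\sigma$ be $1$-Lipschitz, let $\bx_1,\dots,\bx_m$ lie in the unit ball, and let $a_1,\dots,a_m\in\R$. Put $\rho=(\frac1m\sum_ia_i^2)^{1/2}$ and
\[
Y(\bw)=\frac1{\sqrt m}\sum_i\xi_i\big(\sigma(a_i+\bw^\top\bx_i)-\sigma(\bw^\top\bx_i)\big),\qquad\Gamma=\sup_{\bw\in\R^d}\big[\,|Y(\bw)|-5\norm\bw\,\big]_+ .
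\]
Then $\E\Gamma^2\le64\rho^2$.
\end{lemma}
\begin{proof}
If $\rho=0$ then $Y\equiv0$, so assume $\rho>0$. The function $\phi_i(t)=\sigma(a_i+t)-\sigma(t)$ is $2$-Lipschitz and satisfies $|\phi_i|\le|a_i|$ everywhere. Let $Y^*(r)=\sup_{\norm\bw\le r}|Y(\bw)|$. Applying \ref{f:con} to $\phi_i-\phi_i(0)$ gives
\[
\E Y^*(r)\le\E|Y(\mathbf0)|+\frac{4r}{\sqrt m}\E\Big\|\sum_i\xi_i\bx_i\Big\|\le\rho+4r .
\]
Flipping $\xi_i$ changes $Y^*(r)$ by at most $2|a_i|/\sqrt m$, whatever the value of $r$. By \ref{f:bd},
\[
\Pr\big(Y^*(r)>\rho+4r+t\big)\le e^{-t^2/(2\rho^2)}\qquad(t\ge0).
\]
Suppose $\Gamma>6\rho+t$. Then some $\bw$ has $|Y(\bw)|>5\norm\bw+6\rho+t$. Choosing an integer $l\ge1$ with $(l-1)\rho\le\norm\bw\le l\rho$, we get $Y^*(l\rho)>\rho+4l\rho+(l\rho+t)$. Therefore
\[
\Pr(\Gamma>6\rho+t)\le\sum_{l\ge1}e^{-(l\rho+t)^2/(2\rho^2)}\le e^{-t^2/(2\rho^2)}\sum_{l\ge1}e^{-l^2/2}\le e^{-t^2/(2\rho^2)} .
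\]
Integrating gives $\E[\Gamma-6\rho]_+^2\le2\rho^2$, so $(\E\Gamma^2)^{1/2}\le(6+\sqrt2)\rho\le8\rho$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:one}]
Dividing $\sigma$ by $L$ and $\bu$ by $b$, and absorbing $b_x$ into $W$ and $W_0$, we may assume $L=b=b_x=1$. Fix the inputs. For each neuron $j$, let $\rho_j,Y_j,\Gamma_j$ be given by Lemma~\ref{lem:neuron} with $a_i=(W_0\bx_i)_j$. Then
\[
\sum_j\rho_j^2=\frac1m\sum_i\norm{W_0\bx_i}^2\le B_0^2 .
\]
With $\Psi$ as in \ref{f:cr}, define
\[
X(\bw)=\frac1{\sqrt m}\sum_i\xi_i\sigma(\bw^\top\bx_i),\qquad Z=\sup_{\psi\in\Psi,\ \norm\bw\le1}\frac1{\sqrt m}\sum_i\xi_i\psi(\bw^\top\bx_i).
\]
Linear predictors of norm at most $1$ have Rademacher complexity at most $m^{-1/2}$, so \ref{f:cr} gives $\E Z\le2C$. We now use the rescaling of \citet{VSS22}. For every $r>0$ the functions $t\mapsto\pm\sigma(rt)/r$ belong to $\Psi$, and so $|X(\bw)|\le Z\norm\bw$ for all $\bw$.

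Let $\bw_1,\dots,\bw_n$ be the rows of $W-W_0$. The $j$-th coordinate of $m^{-1/2}\sum_i\xi_i\sigma(W\bx_i)$ is $X(\bw_j)+Y_j(\bw_j)$, whose absolute value is at most $(Z+5)\norm{\bw_j}+\Gamma_j$. By the triangle inequality in $\R^n$,
\[
\sup_{\bu,W}\frac1{\sqrt m}\sum_i\xi_i\bu^\top\sigma(W\bx_i)=\sup_W\Big\|\frac1{\sqrt m}\sum_i\xi_i\sigma(W\bx_i)\Big\|\le(Z+5)B+\Big(\sum_j\Gamma_j^2\Big)^{1/2}.
\]
By Jensen's inequality and Lemma~\ref{lem:neuron}, the expectation of the right-hand side is at most $(2C+5)B+8B_0$. Dividing by $\sqrt m$ proves the theorem.
\end{proof}

\end{document}
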